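\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bM}{\mathbf{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\title{When Can a Zero-Sum Linear-Quadratic Stochastic Differential Game Be Learned without Joint Exploration?}
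\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a zero-sum linear-quadratic stochastic differential game with both controls in the diffusion can be learned when the players deviate from a fixed feedback pair only one at a time. Such experiments never excite the noise term that couples the two controls, so they always violate the rank condition of the existing model-free method. We show that this term can often be recovered nonetheless, from first and second moments satisfying a reduced rank condition, by a convex program that does not use the number $r$ of Brownian motions. With $n$ states and $m_1,m_2$ controls, recovery holds for almost every system if $r\le n^2$ and $r<n+\min(m_1,m_2)$. If the state-noise matrices have independent standard Gaussian entries and $r\le cn^2$, it holds with probability at least $1-e^{-cn^2}$, for all values of the other coefficients at once; here $c>0$ is an absolute constant. The order $n^2$ is optimal, since recovery is impossible for almost every system with $r>n^2$. When recovery is impossible and the feedback pair is stabilizing, the value and the saddle point are undetermined for almost every cost for which the game has a regular solution.
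\end{abstract}

\section{Introduction}
\label{sec:intro}

Model-free reinforcement learning for linear-quadratic problems replaces the system matrices by a regression on sampled trajectories. Its guarantees depend on a rank condition on the samples. For deterministic zero-sum games such a method appears in \cite{LLW}, and \cite{WZS} gives a necessary and sufficient rank condition for a regression on the gains alone. The stochastic case with one control in the diffusion is treated in \cite{SJ}. Wang \cite{Wang26} allows both controls in the diffusion and learns the saddle point from one batch of data, using the nested iteration of \cite{Wang25}.

With both controls in the diffusion, the Riccati equation contains the coupling block
\begin{equation}\label{eq:D12}
D_{12}(P)=\sum_{l=1}^r D_{l,1}^\top PD_{l,2}.
\end{equation}
Blocks of this kind also affect the convergence of policy iteration in general-sum games \cite{HGTVH}. The method of \cite{Wang26} reads \eqref{eq:D12} from the correlation $\mathcal I_{v_2v_1}$ of the two players' probing signals. Opponents have little reason to probe together, however, and a plant is often tested one input at a time. We call an experiment \emph{unilateral} if at each instant at most one player deviates from a fixed feedback pair. When at most one control enters the diffusion, unilateral experiments lose nothing, by superposition. When both enter, \eqref{eq:D12} drops out of every regression equation. Do unilateral experiments still determine the game?

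We have not found this question in the literature. For finite Markov games, offline data suffice if they cover all unilateral deviations \emph{from an equilibrium} \cite{CD}. Here the deviations start from an arbitrary pair, and in general the equilibrium is never played. The algorithms of \cite{ZLLX} obtain the rank they need by adding perturbations or behavior policies. Identification under multiplicative noise is studied in \cite{XGHJS,CP} with fully exciting data, and \cite{XGHJS} points out that even then the noise covariance is in general known only up to an equivalence class.

We show that the answer depends on how the number $r$ of Brownian motions compares with $n^2$, where $n$ is the state dimension. Let $\underline m$ and $\overline m$ be the smaller and the larger control dimension. Call a system \emph{identifiable} if unilateral experiments determine \eqref{eq:D12} among all linear systems, with any number of Brownian motions. Theorem~\ref{thm:ident} proves the following.
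\begin{enumerate}
\item Almost every system is identifiable if $r\le n^2$ and $r<n+\underline m$, and also if $r\le n(n+1)/2$ and $r<n+\overline m$.
\item Let the state-noise matrices under the fixed pair have independent standard Gaussian entries, and let $r\le cn^2$ for an absolute constant $c>0$. With probability at least $1-e^{-cn^2}$, every system with these matrices is identifiable.
\item If $r\ge 2n+\overline m-1$, a nonempty open set of systems is not identifiable. In that range the probability in item 2 cannot be one.
\item If $r>n^2$, almost no system is identifiable.
\end{enumerate}
Thus the threshold has order $n^2$ for all control dimensions, and equals $n^2$ when $\underline m>n^2-n$. Theorem~\ref{thm:game} gives the consequences for games with a regular solution (Definition~\ref{def:regular}). In cases 1 and 2, under a reduced rank condition, one convex program recovers the Riccati equation, and small data errors cause proportionally small errors in the saddle point. For a non-identifiable system and a stabilizing pair, neither the value nor the saddle point is determined, for almost every such cost. We do not find the best constant $c$.

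The mechanism is visible in the scalar noise $(Cx+D_1v_1+D_2v_2)\,dw$. Unilateral experiments reveal $C^2$, $CD_1$ and $CD_2$, and these give $D_1D_2$ if $C\ne0$. The state noise is a reference against which each player can be measured separately. For $n=1$ this is a positive semidefinite completion problem of the kind studied in \cite{GJSW}. For $n>1$ the reference itself is only partly observed, and we must show that a sum of $r$ squares of bilinear forms has a unique positive semidefinite Gram matrix. The closest result we know is in \cite{TB}, for sums of squares of forms in $n$ variables. There uniqueness is obtained for a number of squares linear in $n$, with numerical evidence for order $n^2$. Our argument for item 1 is of the same elementary type, through common real zeros. To reach order $n^2$ we build a dual certificate as a Neumann series, following \cite{CR}, and bound its terms by an induction that alternates Lipschitz estimates with concentration of measure.

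Section~\ref{sec:prelim} sets up the game, and Section~\ref{sec:RL} describes the data and the algorithm. The two theorems are proved in Section~\ref{sec:analysis}. Section~\ref{sec:examples} contains two examples.

\section{Preliminary}
\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $\Sy^n$ is the space of real symmetric matrices of order $n$, with the semidefinite order $\succeq$.
\item $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms, and $\langle Y,Z\rangle=\tr(Y^\top Z)$.
\item $\vect$ stacks columns, so that $y^\top Gz=(z\otimes y)^\top\vect G$.
\item $d=n+m_1+m_2$, $\underline m=\min(m_1,m_2)$ and $\overline m=\max(m_1,m_2)$, where $n,m_1,m_2\ge1$. The matrix $E=[I_n\ 0]$ has $d$ columns.
\end{itemize}

\subsection{The Game}

Let $w_1,\dots,w_r$, $r\ge1$, be independent standard Brownian motions. Fix a \emph{behavior pair} $(K_1^b,K_2^b)$ and write the controls as $u_i=K_i^bX+v_i$. We absorb this feedback into the coefficients and the weights, which is a linear bijection on each. With $z=(X^\top,v_1^\top,v_2^\top)^\top$, the game of \cite{Wang26} becomes
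\begin{equation}\label{eq:sde}
dX=Fz\,dt+\sum_{l=1}^rG_lz\,dw_l,\qquad J=\E\int_0^\infty z^\top\bM z\,dt,
\end{equation}
where $F=[A\ B_1\ B_2]$, $G_l=[C_l\ D_{l,1}\ D_{l,2}]$ and $\bM\in\Sy^d$. In particular, the $C_l$ are the state-noise matrices under the behavior pair. Player 1 maximizes $J$ and Player 2 minimizes it. The learner knows $\bM$, but not $F$, the $G_l$ or $r$.

For $P\in\Sy^n$ put
\[
\Lambda(P)=E^\top PF+F^\top PE+\sum_lG_l^\top PG_l,\qquad
\bM+\Lambda(P)=\begin{bmatrix}Q(P)&S(P)^\top\\S(P)&R(P)\end{bmatrix},
\]
and split $R(P)$ into blocks $R_{ij}(P)$ according to the players. For a joint gain $K\in\R^{(m_1+m_2)\times n}$, let $T_K=[I_n\ K^\top]^\top$ and $\mathcal L_K(P)=T_K^\top\Lambda(P)T_K$. Let $\mathcal K$ be the set of gains whose closed loop is mean-square stable. The operator $\mathcal L_K$ is invertible for $K\in\mathcal K$.

\begin{definition}\label{def:regular}
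The game is \emph{regular}, with solution $(P^*,K^*)\in\Sy^n\times\mathcal K$, if
\begin{equation}\label{eq:are}
(\bM+\Lambda(P^*))T_{K^*}=0,\qquad R_{11}(P^*)\prec0,\qquad R_{22}(P^*)\succ0 .
\end{equation}
\end{definition}

In other words, $P^*$ is a stabilizing solution of $Q(P)-S(P)^\top R(P)^{-1}S(P)=0$ with strict signs, and $K^*=-R(P^*)^{-1}S(P^*)$. Completion of squares shows that $K^*$ is a closed-loop saddle point with value $x^\top P^*x$; see \cite{SYZ}.

The solution is unique. Indeed, two solutions $(P,K)$ and $(P',K')$ satisfy $T_{K'}^\top\Lambda(P-P')T_K=0$. Along the two closed loops, started anywhere and driven by the same noise, $\E[X'^\top(P-P')X]$ is therefore constant, and it tends to zero.

The noise enters $\Lambda$ only through the \emph{Gram matrix}
\[
\Gamma=\bG\bG^\top\in\Sy^{nd},\qquad \bG=[\vect G_1\ \cdots\ \vect G_r],
\]
and it does so linearly. Every $\Gamma\succeq0$ comes from some system. The derivative of the Riccati operator at $P^*$ is $\mathcal L_{K^*}$. By the implicit function theorem, regularity persists under small changes of $(F,\Gamma)$, and $(P^*,K^*)$ depends smoothly on $(F,\Gamma)$.

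\section{Reinforcement Learning from Unilateral Data}
\label{sec:RL}

\subsection{Unilateral Experiments}

Let $\cV=\{(x,v_1,v_2)\in\R^d: v_1=0\text{ or }v_2=0\}$. An experiment is \emph{unilateral} if $z(t)\in\cV$ throughout. The instantaneous variance of $y^\top X$ at the point $z$ is
\[
b_\Gamma(y,z)=\sum_l(y^\top G_lz)^2=(z\otimes y)^\top\Gamma(z\otimes y).
\]

\begin{definition}
Two systems, possibly with different numbers of Brownian motions, are \emph{equivalent} if $F=F'$ and $b_\Gamma=b_{\Gamma'}$ on $\R^n\times\cV$. A system is \emph{identifiable} if every equivalent system has $b_{\Gamma'}=b_\Gamma$ on all of $\R^n\times\R^d$.
\end{definition}

Under a unilateral probing law $v(t,X(t))$ that is Lipschitz in the state, equivalent systems solve the same well-posed martingale problem. No statistic of their paths can then distinguish them. Their maps $\Lambda$ differ at most in the block \eqref{eq:D12} and its transpose, and identifiability says that this block agrees too.

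We record $N$ unilateral experiments. The $i$th starts from a deterministic state, lasts for a time $h_i$, and uses square-integrable adapted probing. It yields
\[
\mu_i=\E\int_0^{h_i}z\,dt,\quad \Sigma_i=\E\int_0^{h_i}zz^\top dt,\quad
\delta_x^i=\E[X]\Big|_0^{h_i},\quad \delta_{xx}^i=\E[XX^\top]\Big|_0^{h_i}.
\]
The second moments are those used in \cite{Wang26}. We add the means, which come from the same paths. It\^o's formula gives
\begin{equation}\label{eq:moments}
\delta_x^i=F\mu_i,\qquad
\delta_{xx}^i=F\Sigma_iE^\top+E\Sigma_iF^\top+\mathcal M_\Gamma(\Sigma_i),
\end{equation}
where $\mathcal M_\Gamma(\Sigma)=\sum_lG_l\Sigma G_l^\top$ is linear in $\Gamma$. Each $\Sigma_i$ lies in
\[
\mathbb U=\operatorname{span}\{zz^\top:z\in\cV\}=\{\Sigma\in\Sy^d:\text{the $(v_1,v_2)$ block of $\Sigma$ is zero}\}.
\]
The rank condition of \cite[Lemma 3.8]{Wang26} asks for rank $d(d+1)/2$ of a matrix whose rows are linear in the $\Sigma_i$. Since $\dim\mathbb U=d(d+1)/2-m_1m_2$, that condition fails however large $N$ is. We use instead the \emph{reduced rank condition}
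\begin{equation}\label{eq:rank}
\operatorname{span}\{\mu_i\}=\R^d,\qquad \operatorname{span}\{\Sigma_i\}=\mathbb U .
\end{equation}
It can be met for every system. With constant probing and $z(0)=z_i\in\cV$, we have $\mu_i/h_i\to z_i$ and $\Sigma_i/h_i\to z_iz_i^\top$ as $h_i\to0$.

\begin{lemma}\label{lem:data}
Under \eqref{eq:rank}, a system $(F',\Gamma')$ satisfies \eqref{eq:moments} for the recorded data if and only if it is equivalent to the true system.
\end{lemma}

\begin{proof}
The first equations hold exactly when $F'=F$. Given this, the second hold exactly when $\mathcal M_{\Gamma'}=\mathcal M_\Gamma$ on $\mathbb U$. It remains to note that $y^\top\mathcal M_\Gamma(zz^\top)y=b_\Gamma(y,z)$.
\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{alg} adds a single constraint to the regression, namely that the Gram matrix is positive semidefinite.

\begin{algorithm}[htbp]
\caption{Learning from Unilateral Data}\label{alg}
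\begin{algorithmic}[1]
\State \textbf{Input}: $\bM$ and the data $(\mu_i,\Sigma_i,\delta_x^i,\delta_{xx}^i)$, $i=1,\dots,N$.
\State Let $\hat F$ minimize $\sum_i|\delta_x^i-F'\mu_i|^2$ over $F'$.
\State Let $\hat\Gamma$ minimize $\sum_i\|\delta_{xx}^i-\hat F\Sigma_iE^\top-E\Sigma_i\hat F^\top-\mathcal M_{\Gamma'}(\Sigma_i)\|_F^2$ over $\Gamma'\succeq0$.
\State \Return the solution $(\hat P,\hat K)$ of \eqref{eq:are} for the system $(\hat F,\hat\Gamma)$, computed for example by the nested iteration of \cite{Wang25,Wang26}.
\end{algorithmic}
\end{algorithm}

Its success will follow from a property of the noise, which we define for $G_1,\dots,G_r\in\R^{n\times p}$ with any $p$. With $\bG$ as before and $\mathcal Z\subseteq\R^p$, put
\begin{align*}
\mathcal C&=\{\Delta\in\Sy^{np}:\xi^\top\Delta\xi\ge0\text{ for all }\xi\in\ker\bG^\top\},\\
\cN(\mathcal Z)&=\{\Delta\in\Sy^{np}:(z\otimes y)^\top\Delta(z\otimes y)=0\text{ for all }y\in\R^n,\ z\in\mathcal Z\}.
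\end{align*}

\begin{definition}
The tuple $(G_l)$ is \emph{rigid on} $\mathcal Z$ if $\mathcal C\cap\cN(\mathcal Z)=\{0\}$. When $\mathcal Z=\R^p$ we simply call it \emph{rigid}.
\end{definition}

The closed cone $\mathcal C$ contains $\Gamma'-\Gamma$ for every $\Gamma'\succeq0$. Hence \emph{rigidity on $\cV$ implies identifiability}. Splitting off the compression to $\ker\bG^\top$ shows that $\mathcal C$ consists of the matrices
\begin{equation}\label{eq:cone}
\Delta=\bG\bH^\top+\bH\bG^\top+\bU\bU^\top .
\end{equation}
In \eqref{eq:cone} we may subtract any $\bG\Theta$ from $\bU$, at the cost of changing $\bH$. We may also subtract $\bG\Theta$ from $\bH$ if $\Theta$ is skew-symmetric. If $\bH$ and $\bU$ have columns $\vect H_l$ and $\vect U_j$, then $\Delta\in\cN(\mathcal Z)$ reads
\begin{equation}\label{eq:poly}
2\sum_l(y^\top G_lz)(y^\top H_lz)+\sum_j(y^\top U_jz)^2=0\qquad(y\in\R^n,\ z\in\mathcal Z).
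\end{equation}

\section{Identifiability and Convergence Analysis}
\label{sec:analysis}

\subsection{The State Noise as a Reference}

We first reduce rigidity on $\cV$ to conditions that involve at most one player. One of them is the following condition on the state noise, for vectors $a_1,\dots,a_r\in\R^n$:
\begin{equation}\label{eq:S}
\sum_l(y^\top C_lx)(y^\top a_l)=0\ \text{ for all }x,y\in\R^n\quad\Longrightarrow\quad a_1=\dots=a_r=0 .
\end{equation}

\begin{lemma}\label{lem:glue}
Let $C_1,\dots,C_r$ be linearly independent. The tuple $(G_l)$ is rigid on $\cV$ in each of the following cases.
\begin{enumerate}
\item[(a)] The tuples $([C_l\ D_{l,1}])$ and $([C_l\ D_{l,2}])$ are both rigid.
\item[(b)] Condition \eqref{eq:S} holds, and one of $(C_l)$, $([C_l\ D_{l,1}])$, $([C_l\ D_{l,2}])$ is rigid.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta\in\cN(\cV)$ have the form \eqref{eq:cone}. Superscripts $0,1,2$ denote the blocks that belong to $x,v_1,v_2$. A principal block of $\Delta$ again has the form \eqref{eq:cone} for the corresponding truncated tuple, so it vanishes if that tuple is rigid. In both cases we get $\Delta^{00}=0$.

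Testing $\Delta^{00}$ on $\ker(\bG^0)^\top$ gives $\bU^0=\bG^0\Theta$ for some $\Theta$, so we may assume $\bU^0=0$. Then $\bG^0(\bH^0)^\top+\bH^0(\bG^0)^\top=0$. As $\bG^0$ is injective, $(\bH^0)^\top$ vanishes on $\ker(\bG^0)^\top$. Thus $\bH^0=\bG^0\Theta'$, and $\Theta'$ must be skew-symmetric. We may therefore assume $\bH^0=0$ as well.

For $i=1,2$, let $H_{l,i}$ and $U_{j,i}$ be the column blocks that multiply $v_i$. Identity \eqref{eq:poly} now says
\[
2\sum_l(y^\top C_lx+y^\top D_{l,i}v_i)(y^\top H_{l,i}v_i)+\sum_j(y^\top U_{j,i}v_i)^2=0 .
\]
In case (a), $0=\Delta^{0i}=\bG^0(\bH^i)^\top$ gives $\bH^i=0$. In case (b), the same follows from \eqref{eq:S} applied to the terms containing $x$. What remains is a vanishing sum of squares, so $\bU^i=0$. Hence $\Delta=0$.
\end{proof}

\begin{lemma}\label{lem:generic}
(a) If $r<p$, almost every $r$-tuple in $\R^{n\times p}$ is rigid.

(b) If $r\le n(n+1)/2$, almost every $r$-tuple in $\R^{n\times n}$ satisfies \eqref{eq:S}.
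\end{lemma}

\begin{proof}
(a) For $n=1$ we have $\cN(\R^p)=\{0\}$, so let $n\ge2$. Let $\Psi(y)$ be the $r\times p$ matrix with rows $y^\top G_l$. The tuples for which $\Psi(y)$ has rank less than $r$ at some nonzero complex $y=(y_1,y_2,0,\dots,0)$ form an algebraic set, by elimination. This set omits the tuple $y^\top G_lz=y_1z_l+y_2z_{l+1}$, so it is null. Take a tuple outside it. The maximal minors of $\Psi$ then have no nonconstant common factor, because such a factor would be homogeneous and would vanish at one of these points $y$.

We claim that $H\in\operatorname{span}\{G_l\}$ if the row $y^\top H$ vanishes on $\ker\Psi(y)$ whenever $y$ is real and $\Psi(y)$ has rank $r$. Indeed, appending this row to $\Psi(y)$ does not raise its generic rank. So $y^\top H=\sum_l\lambda_l(y)y^\top G_l$ with unique rational functions $\lambda_l$, homogeneous of degree zero. By Cramer's rule their reduced denominators divide every maximal minor. The $\lambda_l$ are therefore polynomials, hence constants.

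Now suppose that \eqref{eq:poly} holds on $\R^p$. Taking $z\in\ker\Psi(y)$ and using the claim gives $U_j\in\operatorname{span}\{G_l\}$, so we may assume $\bU=0$. Let $\Psi_H(y)$ have rows $y^\top H_l$. Then $\Psi^\top\Psi_H+\Psi_H^\top\Psi=0$, so $\Psi_H(y)$ vanishes on $\ker\Psi(y)$ wherever the rank is $r$. By the claim, $\bH=\bG\Theta$ with $\Theta$ constant. Finally $\Psi^\top(\Theta+\Theta^\top)\Psi=0$ shows that $\Theta$ is skew-symmetric, so $\Delta=0$.

(b) Condition \eqref{eq:S} is the injectivity of a matrix that depends linearly on the $C_l$, so one example suffices. Take the $C_l$ symmetric and linearly independent. Under the hypothesis of \eqref{eq:S}, the tensor $t_{ijk}=\sum_l(a_l)_i(C_l)_{jk}$ is skew in $i,j$ and symmetric in $j,k$. Hence
\[
t_{ijk}=-t_{jik}=-t_{jki}=t_{kji}=t_{kij}=-t_{ikj}=-t_{ijk}.
\]
So $t=0$, and independence gives $a_l=0$.
\end{proof}

\subsection{Rigidity with Quadratically Many Noise Sources}

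In this subsection $\nu=n^2$, and $C_1,\dots,C_r$ have independent standard Gaussian entries, with $r\le\nu$. Let $\Pi$ be the orthogonal projection of $\R^\nu=\R^n\otimes\R^n$ onto $\operatorname{span}\{\vect C_l\}$, and let $\Pi^\perp=I-\Pi$. Then $\Pi$ is a uniformly distributed projection of rank $r$. A hypothesis $1\le r\le cn^2$ forces $n\ge c^{-1/2}$, so by decreasing $c$ we may assume that $n$ is large. We use three known facts, in which $\kappa_1,\kappa_2,c_1$ are positive absolute constants.

\begin{itemize}
\item[(F1)] If a set $\cG$ of projections has probability at least $1/2$, and $f$ is $L$-Lipschitz on $\cG$ for $\|\cdot\|_F$, then
\[
\Prob\bigl(\cG\cap\{|f-\E[f\mid\cG]|>tL\}\bigr)\le\kappa_1e^{-c_1\nu t^2}\qquad(t>0).
\]
For the set of all projections this is concentration on $SO(\nu)$ \cite[Section 5.2]{V}. In general, extend $f$ with the same Lipschitz constant and use $|\E[f\mid\cG]-\E f|\le2\E|f-\E f|=O(L/\sqrt\nu)$.
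\item[(F2)] A standard Gaussian $p\times q$ matrix has expected norm at most $\sqrt p+\sqrt q$. If $p\ge q$, its least singular value is below $\sqrt p-\sqrt q-t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}.
\item[(F3)] A $p\times p$ matrix $Z$ with centered jointly Gaussian entries satisfies
\[
\E\|Z\|\le\kappa_2\bigl(\|\E ZZ^\top\|^{1/2}+\|\E Z^\top Z\|^{1/2}+\|\operatorname{Cov}(\vect Z)\|^{1/2}\log^{3/2}(2p)\bigr).
\]
This is the norm bound of \cite[Theorem 1.2]{BBH}, applied to the symmetric dilation of $Z$.
\end{itemize}

On a tensor power of $\R^n$, let $\Pi_{ij}$ be $\Pi$ acting on the factors $i$ and $j$, in that order. On the third power define
\[
\theta(\Pi)=\max\{\|\Pi_{12}\Pi_{13}\|,\ \|\Pi_{13}\Pi_{23}\|\}.
\]

\begin{lemma}\label{lem:angle}
For each $\epsilon>0$ there is $c>0$ such that $\Prob(\theta>\epsilon)\le e^{-c\nu}$ whenever $1\le r\le c\nu$.
\end{lemma}

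\begin{proof}
The two norms in $\theta$ have the same law. Let $s$ be the least singular value of $\mathbf C=[\vect C_1\ \cdots\ \vect C_r]$. Define $r\times n$ matrices by $(\Phi_i)_{lj}=\mathbf C_{(i,j),l}$; they are independent and standard Gaussian. The columns of $\mathbf C(\mathbf C^\top\mathbf C)^{-1/2}$ are an orthonormal basis of the range of $\Pi$, and therefore
\[
\|\Pi_{12}\Pi_{13}\|\le s^{-2}\|B(\Phi,\Phi)\|,\qquad B(\Phi,\Phi')=\sum_{i=1}^n\Phi_i\otimes\Phi_i'^\top .
\]
The mean of $B(\Phi,\Phi)$ is $n$ times a permutation matrix. Let $\Phi'$ be an independent copy of $\Phi$, and put $\Phi^\pm=(\Phi\pm\Phi')/\sqrt2$. Then $B(\Phi,\Phi)-B(\Phi',\Phi')=B(\Phi^+,\Phi^-)+B(\Phi^-,\Phi^+)$, so Jensen's inequality gives
\[
\E\|B(\Phi,\Phi)\|\le n+2\E\|B(\Phi,\Phi')\|.
\]
Apply (F3) to $B(\Phi,\Phi')$ conditionally on $\Phi'$. Its three parameters are
\[
\sqrt n\,\Bigl\|\sum_i\Phi_i'^\top\Phi_i'\Bigr\|^{1/2},\qquad
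\sqrt r\,\Bigl\|\sum_i\Phi_i'\Phi_i'^\top\Bigr\|^{1/2},\qquad
\bigl\|(\langle\Phi_i',\Phi_j'\rangle)_{ij}\bigr\|^{1/2}.
\]
By (F2), their means are at most $2n\sqrt r$, $2n\sqrt r$ and $2\sqrt{nr}$. Since $\log^{3/2}(2rn)=O(\sqrt n)$, we obtain $\E\|B(\Phi,\Phi)\|=O(n\sqrt r)$. For $r\le\nu/4$, (F2) also gives $\Prob(s<n/4)\le e^{-\nu/32}$. Hence $\E\theta\le O(\sqrt r/n)+e^{-\nu/32}$, which is at most $\epsilon/2$ for small $c$. The function $\theta$ is $2$-Lipschitz, so (F1) completes the proof.
\end{proof}

Let $\tau$ be the partial transposition, defined linearly by $(Y\otimes Z)^\tau=Y\otimes Z^\top$. It is an involution of $\Sy^\nu$ that preserves the trace and the Frobenius norm. Put
\[
\cP(Y)=Y-\Pi^\perp Y\Pi^\perp,\qquad h(Y)=\max_{|x|=|y|=1}|Y(x\otimes y)| .
\]
The map $\cP$ is an orthogonal projection of $\Sy^\nu$, and $h$ is a seminorm with $h(ZY)\le\|Z\|h(Y)$. For symmetric $Y$, the orthogonal decomposition $\cP(Y)=\Pi Y+\Pi^\perp Y\Pi$ gives
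\begin{equation}\label{eq:P}
\|\cP(Y)\|_F\le\sqrt2\,\|\Pi Y\|_F,\qquad\|\cP(Y)\|\le2\|Y\|,\qquad\operatorname{rank}\cP(Y)\le2r .
\end{equation}

\begin{lemma}\label{lem:det}
The following hold for every projection $\Pi$.
\begin{enumerate}
\item[(a)] If $Y=\cP(Y)\in\Sy^\nu$, then $\|\cP(Y^\tau)\|_F\le2\theta\|Y\|_F$.
\item[(b)] $h(\Pi)\le\theta^{1/4}$.
\item[(c)] $\|Y(\xi\xi^\top)^\tau\|_F\le h(Y)$ for every $Y\in\R^{\nu\times\nu}$ and every unit vector $\xi\in\R^\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) View $\nu\times\nu$ matrices as tensors with four factors. Left and right multiplication by $\Pi$ are $\Pi_{12}$ and $\Pi_{34}$, and $\tau$ exchanges factors $2$ and $4$. So $(\Pi Y)^\tau$ is in the range of $\Pi_{14}$, and $(\Pi^\perp Y\Pi)^\tau$ is in the range of $\Pi_{32}$. It follows that
\[
\|\Pi Y^\tau\|_F\le\theta\bigl(\|\Pi Y\|_F+\|\Pi^\perp Y\Pi\|_F\bigr)\le\sqrt2\,\theta\|Y\|_F .
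\]
Now use \eqref{eq:P}.

(b) For unit $x,y$, let $\psi=x\otimes y\otimes y$, and write $\phi_{ij}$ for the entries of $\Pi(x\otimes y)$. Then
\[
\theta\ge\langle\Pi_{12}\psi,\Pi_{13}\psi\rangle=|\phi y|^2\ge(x^\top\phi y)^2=|\Pi(x\otimes y)|^4 .
\]

(c) Take a singular value decomposition $\xi=\sum_is_i\,x_i\otimes y_i$. Then $(\xi\xi^\top)^\tau=\sum_{i,j}s_is_j(x_i\otimes y_j)(x_j\otimes y_i)^\top$. The vectors $x_j\otimes y_i$ are orthonormal, so the squared norm equals $\sum_{i,j}s_i^2s_j^2|Y(x_i\otimes y_j)|^2\le h(Y)^2$.
\end{proof}

\begin{lemma}\label{lem:random}
There is an absolute constant $c>0$ with the following property. If $1\le r\le cn^2$, then with probability at least $1-e^{-cn^2}$ the tuple $(C_l)$ is rigid and satisfies \eqref{eq:S}.
\end{lemma}

\begin{proof}
Define functions of $\Pi$ by
\[
Y_0=\Pi,\qquad Y_{k+1}=\cP(Y_k^\tau).
\]
The main task is to show that $\sum_k\|Y_k^\tau\|\le1/2$ with high probability.

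Fix $t_0$ with $c_1t_0^2=1+\log9$. Then fix $\eta>0$ with $\eta^4\le1/32$ and $2(\eta^2+28t_0\eta)\le1/8$. Take $c$ so small that $2r\le\eta^2\nu$ and Lemma~\ref{lem:angle} applies with $\epsilon=\eta^4$. Define decreasing sets of projections by
\[
\cG_0=\{\theta\le\eta^4\},\quad
\cG_k'=\cG_k\cap\{h(Y_k)\le4\eta\,4^{-k}\},\quad
\cG_{k+1}=\cG_k'\cap\{\|Y_k^\tau\|\le4^{-k}/8\}.
\]
On $\cG_0$ we have $h(\Pi)\le\eta$, by Lemma~\ref{lem:det}(b).

\emph{Step 1: Lipschitz bounds.} We claim that for $\Pi,\Pi'\in\cG_k$,
\begin{equation}\label{eq:ind}
\|Y_k(\Pi)\|\le4^{-k},\qquad\|Y_k(\Pi)-Y_k(\Pi')\|_F\le12\cdot4^{-k}\|\Pi-\Pi'\|_F .
\end{equation}
This is clear for $k=0$. Assume it for $k$, and write $\rho=4^{-k}$, $\delta=\|\Pi-\Pi'\|_F$, $Y=Y_k(\Pi)$ and $Y'=Y_k(\Pi')$. Let $\cP'$ be the map belonging to $\Pi'$. With $U=Y'(I-\Pi'/2)$ we have $Y'=\cP'(Y')=\Pi'U+U^\top\Pi'$ and $\|U\|\le\rho$. Since $\Pi^\perp Y\Pi^\perp=0$,
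\begin{equation}\label{eq:split}
Y-Y'=\cP(Y-Y')-Z-Z^\top,\qquad Z=(\Pi^\perp\Pi')U\Pi^\perp,\qquad\|\Pi^\perp\Pi'\|_F\le\delta .
\end{equation}
If $\Pi,\Pi'\in\cG_{k+1}$, then $\|Y_{k+1}\|\le2\|Y^\tau\|\le\rho/4$. By \eqref{eq:split} and Lemma~\ref{lem:det}(a),
\begin{align*}
\|Y_{k+1}(\Pi)-Y_{k+1}(\Pi')\|_F
&\le\|\cP((Y-Y')^\tau)\|_F+\|(\cP-\cP')(Y'^\tau)\|_F\\
&\le2\theta\cdot12\rho\delta+2\rho\delta+2\|Y'^\tau\|\delta\le3\rho\delta .
\end{align*}
This proves \eqref{eq:ind} for all $k$.

\emph{Step 2: a smaller Lipschitz constant for quadratic forms.} For a unit vector $\xi\in\R^\nu$, put $V=(\xi\xi^\top)^\tau$ and $f_\xi(\Pi)=\xi^\top Y_k^\tau\xi=\langle Y_k,V\rangle$. Let $\Pi,\Pi'\in\cG_k'$, with the notation of Step 1. By \eqref{eq:P} and Lemma~\ref{lem:det}(c), $\|\cP(V)\|_F\le\sqrt2\,\eta$. Also $U\Pi^\perp=Y'-Y'\Pi'/2-U\Pi$, so
\[
\|U\Pi^\perp V\|_F\le h(U\Pi^\perp)\le(4+\tfrac12+1)\eta\rho .
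\]
Pairing \eqref{eq:split} with $V$ now gives
\begin{equation}\label{eq:lip}
|f_\xi(\Pi)-f_\xi(\Pi')|\le(12\sqrt2+11)\eta\rho\delta\le28\eta\rho\delta .
\end{equation}

\emph{Step 3: probabilities.} Conjugation by $O_1\otimes O_2$, with $O_1,O_2$ orthogonal, commutes with $\tau$. It preserves $\theta$, $h$ and the law of $\Pi$, and hence the sets $\cG_k$ and $\cG_k'$. The average of a matrix $Y$ over these conjugations is $(\tr Y/\nu)I$. As $Y_k$ has rank at most $2r$ and norm at most $\rho$ on $\cG_k$, we get
\begin{equation}\label{eq:means}
\E[Y_k^2\mid\cG_k]\preceq\eta^2\rho^2I,\qquad\bigl|\E[f_\xi\mid\cG_k']\bigr|\le\eta^2\rho .
\end{equation}

Suppose that $\Prob(\cG_k)\ge3/4$. For unit $x,y$, the function $|Y_k(x\otimes y)|$ is $12\rho$-Lipschitz on $\cG_k$, and its conditional mean is at most $\eta\rho$. Moreover, $h(Y_k)$ is at most twice its maximum over $x,y$ in a $1/4$-net of the unit sphere, and such a net exists with at most $9^n$ points. Taking $t=\eta/12$ in (F1) yields
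\[
\Prob(\cG_k\setminus\cG_k')\le9^{2n}\kappa_1e^{-c_1\eta^2\nu/144}.
\]
In particular $\Prob(\cG_k')\ge1/2$ for large $n$. Next, $\|Y_k^\tau\|$ is at most twice the maximum of $|f_\xi|$ over a $1/4$-net with at most $9^\nu$ points. By \eqref{eq:lip}, \eqref{eq:means}, the choice of $\eta$, and (F1) with $t=t_0$,
\[
\Prob(\cG_k'\setminus\cG_{k+1})\le9^\nu\kappa_1e^{-c_1t_0^2\nu}=\kappa_1e^{-\nu}.
\]
Together with Lemma~\ref{lem:angle}, induction gives $\Prob(\cG_k)\ge1-(k+1)e^{-c_2\nu}\ge3/4$ for $k\le n$ and large $n$, where $c_2>0$ is absolute. After decreasing $c$, we have $\Prob(\cG_n)\ge1-e^{-c\nu}$.

\emph{Step 4: the certificate.} Let $\Pi\in\cG_n$. Lemma~\ref{lem:det}(a) gives $\|Y_k\|_F\le16^{-k}n$ for all $k$. Therefore
\[
\sum_{k\ge0}\|Y_k^\tau\|\le\sum_{k<n}\frac{4^{-k}}8+\sum_{k\ge n}16^{-k}n\le\frac12 .
\]
Put $W=I-\sum_{k\ge0}(-1)^k(Y_k+Y_k^\tau)$. Then $W^\tau=W$ and $\cP(W)=\Pi-\sum_k(-1)^k(Y_k+Y_{k+1})=0$. Hence
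\[
W=\Pi^\perp\Bigl(I-\sum_k(-1)^kY_k^\tau\Bigr)\Pi^\perp\succeq\tfrac12\Pi^\perp .
\]

Now let $\Delta\in\cN(\R^n)$ satisfy $\Pi^\perp\Delta\Pi^\perp\succeq0$. The matrices $xx^\top\otimes yy^\top$ span the fixed space of $\tau$ in $\Sy^\nu$, and $\Delta$ is orthogonal to them. So $\Delta^\tau=-\Delta$ and
\[
0=\langle W,\Delta\rangle\ge\tfrac12\tr(\Pi^\perp\Delta\Pi^\perp).
\]
Thus $\Delta=\cP(\Delta)$. Then $\|\Delta\|_F=\|\cP(\Delta^\tau)\|_F\le2\theta\|\Delta\|_F$, which forces $\Delta=0$. This proves rigidity.

Finally, under the hypothesis of \eqref{eq:S}, the tensor $\psi=\sum_l\vect C_l\otimes a_l$ is skew in its last two factors. It lies in the range of $\Pi_{12}$, hence also in that of $\Pi_{13}$. So $|\psi|\le\theta|\psi|$ and $\psi=0$. The $C_l$ are almost surely linearly independent, and therefore all $a_l$ vanish.
\end{proof}

\subsection{Main Results}

In the next theorem, ``almost every'' and ``open'' refer to the space of tuples $(G_1,\dots,G_r)$. The drift is arbitrary.

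\begin{theorem}\label{thm:ident}
Let $n,m_1,m_2,r\ge1$, and let $c$ be the constant of Lemma~\ref{lem:random}.
\begin{enumerate}
\item[(i)] Suppose that $r\le n^2$ and $r<n+\underline m$, or that $r\le n(n+1)/2$ and $r<n+\overline m$. Then almost every system is rigid on $\cV$, and hence identifiable.
\item[(ii)] Suppose that $r\le cn^2$ and that the $C_l$ have independent standard Gaussian entries. With probability at least $1-e^{-cn^2}$, the system is rigid on $\cV$, and hence identifiable, for all $m_1,m_2$ and all $D_{l,1},D_{l,2}$ simultaneously.
\item[(iii)] If $r\ge2n+\overline m-1$, there is a nonempty open set of systems that are not identifiable.
\item[(iv)] If $r>n^2$, almost every system fails to be identifiable.
\end{enumerate}
In particular, if $\underline m>n^2-n$, then almost every system is identifiable if and only if $r\le n^2$.
\end{theorem}

\begin{proof}
For $r\le n^2$, almost every tuple $(C_l)$ is linearly independent. So (i) follows from Lemmas~\ref{lem:glue} and~\ref{lem:generic}, and (ii) from Lemmas~\ref{lem:glue}(b) and~\ref{lem:random}.

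(iii) We adapt the bilinear map of polynomial multiplication, whose kernel is used for a related purpose in \cite{J}. Give the coordinates of $x$ the degrees $0,\dots,n-1$, and those of $v_i$ the degrees $n,\dots,n+m_i-1$. Let $(G_l)_{j\alpha}=1$ if $j+\deg\alpha=l$, and $0$ otherwise. Here $1\le j\le n$, so every pair $(\alpha,j)$ occurs for some $l\le r$.

We claim that $\Gamma+\cN(\cV)$ contains a positive definite matrix. If not, separation gives $W\succeq0$ with $W\ne0$, $W\perp\cN(\cV)$ and $\langle W,\Gamma\rangle=0$. Write $W$ as the Gram matrix of vectors $\omega_{\alpha j}$. Since $W\in\cN(\cV)^\perp=\mathbb U\otimes\Sy^n$,
\[
\langle\omega_{\alpha j},\omega_{\beta k}\rangle=\langle\omega_{\alpha k},\omega_{\beta j}\rangle,
\]
and this number is zero when $\alpha$ and $\beta$ belong to different players. The equality $\langle W,\Gamma\rangle=0$ says that $\sum_{j+\deg\alpha=l}\omega_{\alpha j}=0$ at each level $l$.

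Assume that all vectors below level $l$ vanish, and take distinct pairs $(\alpha,j)$, $(\beta,k)$ at level $l$ with $j\le k$. If $j<k$, then $(\beta,j)$ lies below level $l$. If $j=k$, then $\alpha$ and $\beta$ belong to different players. In either case $\omega_{\alpha j}\perp\omega_{\beta k}$. Orthogonal vectors with zero sum vanish, so induction gives $W=0$. This contradiction proves the claim.

Choose $\Delta\in\cN(\cV)$ with $\Gamma+\Delta\succ0$. This inequality persists for all nearby tuples. Let $\alpha,\beta$ belong to different players, and put $\Delta'=(e_\alpha e_\beta^\top+e_\beta e_\alpha^\top)\otimes I_n\in\cN(\cV)$. For small $s$, the matrices $\Gamma+\Delta+s\Delta'$ define equivalent systems with pairwise different forms $b$. None of the nearby systems is therefore identifiable.

(iv) Given the $C_l$, choose a unit vector $\lambda\in\R^r$ with $\sum_l\lambda_lC_l=0$. For almost all $D_{l,i}$, both sums $\sum_l\lambda_lD_{l,i}$ are nonzero. After an orthogonal change of the Brownian motion, which preserves $\Gamma$, we then have $C_r=0$, $D_{r,1}\ne0$ and $D_{r,2}\ne0$. Changing the sign of $D_{r,2}$ changes $b_\Gamma$ by $-4(y^\top D_{r,1}v_1)(y^\top D_{r,2}v_2)$. This polynomial is nonzero and vanishes on $\R^n\times\cV$. Fubini's theorem completes the proof.
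\end{proof}

We now turn to the game.

\begin{theorem}\label{thm:game}
\begin{enumerate}
\item[(i)] Let the system be identifiable and the game regular, and let the data be exact and satisfy \eqref{eq:rank}. Then Algorithm~\ref{alg} returns $(P^*,K^*)$. The nested iteration has the same iterates for the estimated system as for the true one.
\item[(ii)] Suppose in addition that $(G_l)$ is rigid on $\cV$. There are $\varepsilon_0,\kappa>0$, depending on the game and the experiments, with the following property. If each datum is perturbed by at most $\varepsilon\le\varepsilon_0$, the second moments remaining symmetric, then the estimated game is regular and
\[
\|\hat\Gamma-\Gamma\|+\|\hat P-P^*\|+\|\hat K-K^*\|\le\kappa\varepsilon .
\]
\item[(iii)] Suppose that the system is not identifiable and that the behavior pair is stabilizing, that is, $0\in\mathcal K$. For almost every $\bM\in\Sy^d$ for which the game is regular, some equivalent system gives a regular game with a different value matrix and a different saddle gain.
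\end{enumerate}
\end{theorem}

\begin{proof}
(i) Both minima in Algorithm~\ref{alg} are zero, so by Lemma~\ref{lem:data} the estimated system is equivalent to the true one. By identifiability they have the same map $\Lambda$. Equation \eqref{eq:are}, the set $\mathcal K$ and the steps of the nested iteration depend on the system only through $\Lambda$.

(ii) Let $\mathcal D(\Delta)=(\mathcal M_\Delta(\Sigma_i))_{i\le N}$, and let $\hat{\mathcal D}$ be the same map for the perturbed data. By \eqref{eq:rank}, $\ker\mathcal D=\cN(\cV)$. Rigidity and compactness give $\gamma>0$ with $\|\mathcal D(\Delta)\|_F\ge2\gamma\|\Delta\|_F$ on $\mathcal C$. For small $\varepsilon$ it follows that
\[
\|\hat{\mathcal D}(\Gamma'-\Gamma)\|_F\ge\gamma\|\Gamma'-\Gamma\|_F\qquad(\Gamma'\succeq0).
\]
In particular, the minimum in line 3 is attained. By \eqref{eq:rank}, $\hat F-F=O(\varepsilon)$. The residual in line 3 therefore has norm $O(\varepsilon)$ at $\Gamma$, hence also at $\hat\Gamma$. The two residuals differ by $\hat{\mathcal D}(\hat\Gamma-\Gamma)$, so $\hat\Gamma-\Gamma=O(\varepsilon)$. The rest follows from the smooth dependence noted in Section~\ref{sec:prelim}.

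(iii) Take an equivalent $\Gamma'$ with $b_{\Gamma'}\ne b_\Gamma$. For $0\le s\le1$, the system with Gram matrix $(1-s)\Gamma+s\Gamma'$ is also equivalent, and its map is
\[
\Lambda(P)+s\begin{bmatrix}0&0\\0&\Xi(P)\end{bmatrix}
\]
for a nonzero linear map $\Xi:\Sy^n\to\Sy^{m_1+m_2}$. If the true game is regular with solution $(P,K)$, these games are regular for small $s$. Differentiating \eqref{eq:are} at $s=0$, and then either multiplying by $T_K^\top$ or taking the lower block row, gives
\[
\dot P=-\mathcal L_K^{-1}\bigl(K^\top\Xi(P)K\bigr),\qquad
-R(P)\dot K=\Xi(P)K+[0\ I]\Lambda(\dot P)T_K .
\]
The right-hand sides are rational functions of $(P,K)$ that do not involve $\bM$. The first is not identically zero, because $\Xi\ne0$. Since $\mathcal L_0$ is invertible, the second equals $t\,\Xi(P)K+O(t^2)$ at $(P,tK)$, so it is not identically zero either. Thus $\dot P\ne0$ and $\dot K\ne0$ unless $(P,K)$ lies in a fixed null set $\mathcal E$.

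By \eqref{eq:are}, $\bM=[-K\ I]^\top R_*[-K\ I]-\Lambda(P)$ with $R_*=R(P)$. The map $(P,K,R_*)\mapsto\bM$ is polynomial between spaces of the same dimension $d(d+1)/2$. It therefore takes $\mathcal E\times\Sy^{m_1+m_2}$ to a null set. For every other regular $\bM$, any small $s>0$ gives the required system.
\end{proof}

\begin{remark}
By part (i), the convergence theorem \cite[Theorem 4.2]{Wang26} carries over to unilateral data for identifiable systems, with its other hypotheses unchanged. The negative results concern a single behavior pair. If Player 1 can also probe while Player 2 uses $v_2=LX$ with $\operatorname{rank}L=m_2$, then \eqref{eq:D12} is observed directly, but that is a joint deviation.
\end{remark}

\section{Examples}
\label{sec:examples}

\begin{example}[One Brownian motion]
Let $r=1$ and $G_1=[C\ D_1\ D_2]$. Then the system is identifiable if and only if $C\ne0$, $D_1=0$ or $D_2=0$.

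Necessity follows from the sign change in the proof of Theorem~\ref{thm:ident}(iv). If $D_i=0$, every equivalent system has $D'_{l,i}=0$ for all $l$, so \eqref{eq:D12} vanishes for all of them. Let $C\ne0$. After separate changes of basis in $x$ and $y$, we have $C=\operatorname{diag}(I_s,0)$. The zeros of $y^\top Cx$ include $(e_i,e_j)$ for $i\ne j$ or $i=j>s$, and $(e_i+e_j,e_i-e_j)$ for $i<j\le s$. A bilinear form that vanishes at these points is a multiple of $y^\top Cx$. In \eqref{eq:poly} for the tuple $(C)$ we may therefore take $\bU=0$. A product of nonzero polynomials is nonzero, which gives both rigidity and \eqref{eq:S}. Lemma~\ref{lem:glue}(b) now applies.

In the numerical example of \cite[Section 5]{Wang26}, the open-loop state-noise matrix has rank two and $[D_1\ D_2]$ has rank one. No feedback can cancel the state noise, so that system is identifiable at every behavior pair.
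\end{example}

\begin{example}[The cost of a wrong coupling]
For $\sigma=\pm1$ and the zero behavior pair, consider
\[
dX=(-7X+3v_1)\,dt+(v_1+\sigma v_2)\,dw,\qquad J=\E\int_0^\infty(8X^2-2v_1^2+v_2^2)\,dt .
\]
The two systems are equivalent. At $P=1$,
\[
Q(P)=-6,\qquad S(P)=\begin{bmatrix}3\\0\end{bmatrix},\qquad R(P)=\begin{bmatrix}-1&\sigma\\\sigma&2\end{bmatrix}.
\]
So \eqref{eq:are} holds with $P^*=1$ and $K^*=(2,-\sigma)^\top$, and the closed loop has $\E X(t)^2=e^{-t}x^2$. Both games are regular.

Suppose that Player 2 adopts the saddle gain of the wrong game, $v_2=\sigma X$, while Player 1 plays $v_1=2X$. Then $dX=-X\,dt+3X\,dw$, so $\E X(t)^2=e^{7t}x^2$, and the running cost is $X^2$. For $x\ne0$ the cost rises from $x^2$ to $+\infty$, although no unilateral experiment distinguishes the two games.
\end{example}

\end{document}
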